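# How Many Moments of the Detection Delay Can One Rule Minimize? Sharp Limits in Multistream Exponential Family Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that a change affects an unknown subset of finitely many data streams. Tartakovsky (2018) showed that mixture Shiryaev rules asymptotically minimize moments of the detection delay of fixed order as the false alarm probability $\alpha$ vanishes. We determine how far this simultaneous optimality extends when the order grows with $L=|\log\alpha|$. We assume that the observations are independent in time, the prior of the change point is a fixed geometric law, and the post-change law lies in a compact subset of an exponential family through the pre-change law, which the subset excludes. A single rule can asymptotically minimize all moments up to order $R$ if and only if $R=o(L/\log L)$. With finitely many post-change laws, the Shiryaev rule that mixes over these laws does so if and only if $R=o(L^{2/3})$. For every $1\le R\le\infty$ we also find, up to constants, the factor in false alarm probability that one rule must concede in order to match the best rule for each moment and each post-change law. For finitely many laws this factor is $1+\min(R,L)/\sqrt L$. It is attained by mixing over changes weaker than those that can occur.

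## 1. Introduction

In surveillance problems the cost of a late alarm is rarely known precisely, and it often grows faster than linearly. One would therefore like a single detection rule that performs well for many delay costs. Asymptotic theory suggests that such a rule exists: in regular models, the same Shiryaev-type rule minimizes every fixed moment of the delay to first order. This article finds the limits of that property.

Specifically, $N$ streams are observed sequentially, and at a random time $\nu$ the distribution changes in an unknown subset of them. A rule $T$ must satisfy $\mathsf P(T\le\nu)\le\alpha$ and is judged by $\mathsf E[(T-\nu)^r\mid T>\nu]$. Put $L=|\log\alpha|$. Letting $r$ grow with $L$ interpolates between polynomial and exponential costs, the latter corresponding to $r$ proportional to $L$. We ask for which ranges $1\le r\le R$ one rule can be optimal, and what is lost beyond these ranges.

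Shiryaev [11] solved the problem with $r=1$ for known i.i.d. models and a geometric prior. Tartakovsky and Veeravalli [16] and Tartakovsky [13] proved first-order optimality of his rule for higher moments in general models. Tartakovsky [14] extended the theory to mixtures over unknown subsets of streams and unknown parameters; see Tartakovsky and Spivak [15] for later developments. The order of the moment is fixed in all these results.

For a given exponential penalty, Poor [9] and Beibel [2] found the optimal rules. These depend on the penalty, and Poor showed that the classical CUSUM rule can be arbitrarily worse than the optimum. Huang and Veeravalli [5] bounded a quantile of the delay over a finite horizon.

For the mean delay, a continuous unknown parameter costs a term of order $\log L$; see Pollak [8] for open-ended tests and Siegmund and Yakir [12] for minimax change detection. Uncertainty about the affected subset alone costs a bounded amount in the minimax setting (Fellouris and Sokolov [4]).

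We work in the exponential family model of Section 2, with a fixed geometric prior, and obtain three results.

1. We evaluate the minimal $r$th moment uniformly over all $r\ge1$, with an error equivalent to a constant factor in $\alpha$ (Theorem 5.1). It is attained to this accuracy by a Shiryaev rule tuned to a change *weaker* than the true one.
2. Different orders require different tunings, so the order acts as an additional unknown parameter. This yields a lower bound for every rule (Theorem 4.1), and a suitable mixture attains it (Theorem 5.2). In particular, simultaneous optimality up to order $R$ is possible exactly when $R=o(L/\log L)$, even if the post-change law is known (Theorem 5.3).
3. When only the affected subset is unknown, the mixture Shiryaev rule of [14] fails earlier, at order $L^{2/3}$, and we compute its loss (Theorem 6.1).

Two ideas in the proofs are borrowed. The link between exponential costs, tilted laws and Rényi information is familiar from coding and guessing (Campbell [3], Arıkan [1]). Counting statistically distinguishable parameter values goes back to Rissanen [10] in universal coding. We know of no earlier sharp results on simultaneous optimality for delay moments of growing order.

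Section 2 describes the model and the rules, and Section 3 states the optimization problems. The lower bound is proved in Section 4 and shown to be attained in Section 5. Section 6 treats known post-change parameters. Examples are in Section 7 and remarks in Section 8. Two random walk lemmas are proved in the Appendix.

## 2. A multistream model and mixture detection procedures

### 2.1. The model

Given $\nu=k$, the vectors $\mathbf X(n)=(X_1(n),\dots,X_N(n))$, $n\ge1$, are independent. They have density $g$ for $n\le k$ and density
$$
f_\theta(x)=g(x)\exp\{\theta\cdot\phi(x)-\psi(\theta)\},\qquad\theta\in\Theta\subset\mathbb R^d,
$$
for $n>k$. The parameter $\theta$ encodes both the affected subset $\mathcal B$ and the size of the change. The streams may be mutually dependent. Write $\mathsf P_{k,\theta}$ for the resulting law and $\mathsf P_\infty$ for the law with no change. We assume the following throughout.

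**C.** *The set $\Theta$ is nonempty and compact, $0\notin\Theta$, and $\Theta\cup\{0\}$ lies in the interior of $\{\psi<\infty\}$. The covariance matrix of $\phi$ under $g$ is nonsingular.*

**CP.** *The prior is $\pi_k=\rho(1-\rho)^k$, $k\ge0$, for a fixed $\rho\in(0,1)$.*

Put $\mu=|\log(1-\rho)|$, so that $\mathsf P(\nu\ge n)=e^{-\mu n}$. The Kullback–Leibler number is $I_\theta=\theta\cdot\nabla\psi(\theta)-\psi(\theta)$.

Condition **C** covers any finite collection of densities $f_{\mathcal B}\ne g$ that are equivalent to $g$, provided the vector of log-likelihood ratios has a finite moment generating function near zero under $g$ and under each $f_{\mathcal B}$. Take this vector as $\phi$ and remove affine dependencies.

Fix a compact convex neighborhood $\Xi$ of the convex hull of $\Theta\cup\{0\}$, inside the interior of $\{\psi<\infty\}$. On $\Xi$ the derivatives of $\psi$ are bounded and its Hessian is uniformly positive definite.

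### 2.2. Mixture procedures

For a probability measure $W$ on $\Xi$, let
$$
S_W(n)=\rho\sum_{k=0}^{n-1}e^{\mu(n-k)}\int\prod_{t=k+1}^n\frac{f_\vartheta(\mathbf X(t))}{g(\mathbf X(t))}\,dW(\vartheta),
\qquad T_A^W=\inf\{n\ge1:S_W(n)\ge A\}.
$$
When $W$ averages over the subsets and their post-change parameters, this is the double-mixture Shiryaev rule of [14]. We also allow $W$ to charge points outside $\Theta$.

A detection rule is a possibly randomized stopping time with values in $\{1,2,\dots,\infty\}$. Its probability of false alarm is
$$
\mathsf{PFA}(T)=\sum_k\pi_k\mathsf P_\infty(T\le k)=\mathsf E_\infty e^{-\mu T}.
$$
Since $S_W(n)$ is the posterior odds of $\{\nu<n\}$ when the parameter has prior $W$, we have (see [14, Lemma 5.1])
$$
\mathsf{PFA}(T_A^W)\le1/(1+A).\tag{2.1}
$$

## 3. Asymptotic optimality problems and preliminaries

### 3.1. The problems

Let $\mathbb C(\alpha)=\{T:\mathsf{PFA}(T)\le\alpha\}$. We treat both risks of [14] at once. Let $w$ be either the prior $\pi$ or the unit mass at a fixed $k$. Let $\mathsf P^w_\theta$ be the joint law of $\nu\sim w$ and the observations, and put
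$$
\mathcal R^r_\theta(T)=\mathsf E^w_\theta[(T-\nu)^r\mid T>\nu],\qquad
V^r_\theta(\alpha)=\inf_{T\in\mathbb C(\alpha)}\mathcal R^r_\theta(T).
$$
The false alarm probability is always computed under $\pi$.

The first problem is to evaluate the best simultaneous risk ratio
$$
\Gamma_\alpha(R)=\inf_{T\in\mathbb C(\alpha)}\ \sup_{\theta\in\Theta}\ \sup_{1\le r\le R}\frac{\mathcal R^r_\theta(T)}{V^r_\theta(\alpha)}.
$$
Simultaneous asymptotic optimality up to order $R=R_\alpha\ge1$ is possible precisely when $\Gamma_\alpha(R)\to1$.

The second problem is to evaluate the *false alarm price*
$$
\Psi_\alpha(R)=\inf\big\{z\ge1:\ \text{some }T\in\mathbb C(\alpha)\text{ has }\mathcal R^r_\theta(T)\le V^r_\theta(\alpha/z)\text{ for all }\theta\in\Theta,\ 1\le r\le R\big\}.
$$
Here one rule competes against rules designed separately for each $(\theta,r)$, whose false alarm constraint is $z$ times stricter. The value $R=\infty$ means that all finite $r\ge1$ are included.

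Below, $c$ and $C$ are positive constants that may change from line to line. They may depend on the model, $\rho$ and $w$, but not on $\alpha,r,R,\theta$ or $T$. The same convention applies to $O(\cdot)$ and $\asymp$. All statements are for $\alpha\le\alpha_0$, where $\alpha_0$ is a constant of the same kind.

### 3.2. The tilted parameter

For $\theta\in\Theta$ and $a\ge0$, define
$$
\kappa_\theta(a)=a\mu+\psi(\theta)-(1+a)\,\psi\Big(\frac\theta{1+a}\Big).
$$
Thus $\kappa_\theta(a)/a-\mu$ is the Rényi divergence of order $1/(1+a)$ of $f_\theta$ from $g$. We have $\kappa_\theta(0)=0$ and
$$
\kappa_\theta'(a)=\mu+I_{\theta/(1+a)}.
$$
Since $I_{s\theta}$ increases with $s\in[0,1]$, the function $\kappa_\theta$ is concave, $\mu\le\kappa_\theta'\le\mu+I_\theta$, and $|\kappa_\theta''|\le C$. Hence $H=\kappa_\theta/\kappa_\theta'$ satisfies
$$
H(0)=0,\qquad H'\ge1,\qquad H(a)\le Ca,\qquad H(a)=a+O(a^2).
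$$

Define
$$
F^r_\theta(L)=\min_{a>0}\Big\{aL+r\log\frac r{e\,\kappa_\theta(a)}\Big\}.\tag{3.1}
$$
The expression in braces is convex in $a$. Its minimizer $a_{\theta,r}$ is the root of $H(a)=r/L$. This root is continuous and increasing in $r$, and
$$
cr/L\le a_{\theta,r}\le r/L,\qquad a_{\theta,r}=r/L+O(r^2/L^2).\tag{3.2}
$$
We call
$$
\vartheta_{\theta,r}=\theta/(1+a_{\theta,r})
$$
the *tilted parameter*.

The derivative of $F^r_\theta$ in $L$ is the minimizer in (3.1). As $H'\ge1$, replacing $L$ by $L+x$ decreases this minimizer by at most $rx/L^2$. Therefore, for $x\ge0$,
$$
a_{\theta,r}x-rx^2/L^2\le F^r_\theta(L+x)-F^r_\theta(L)\le a_{\theta,r}x.\tag{3.3}
$$

### 3.3. Conditioning on no false alarm

Fix $T\in\mathbb C(\alpha)$. Let $\mathcal G_n$ be generated by $\nu$, the randomization, and the observations up to time $\nu+n$. The event $\{T>\nu\}$ belongs to $\mathcal G_0$. Its probability is at least $1-\alpha$ if $w=\pi$, and at least $1-\alpha e^{\mu k}$ if $w$ is the unit mass at $k$. For small $\alpha$ it is therefore at least $1/2$.

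For $\vartheta\in\Xi$, put $\mathsf Q_\vartheta=\mathsf P^w_\vartheta(\,\cdot\mid T>\nu)$ and denote the corresponding expectation by $\mathsf E_\vartheta$. These measures agree on $\mathcal G_0$. Under $\mathsf Q_\vartheta$, the observations after $\nu$ are i.i.d. with density $f_\vartheta$ and are independent of $\mathcal G_0$. The delay $D=T-\nu\ge1$ is a $(\mathcal G_n)$-stopping time, and
$$
\mathcal R^r_\theta(T)=\mathsf E_\theta D^r,\qquad
\mathsf E_0e^{-\mu(\nu+D)}\le2\alpha,\qquad
\mathsf Q_\vartheta(\mu\nu>x)\le Ce^{-x}.\tag{3.4}
$$
The middle inequality holds because $f_0=g$.

Put $\xi_t=\phi(\mathbf X(\nu+t))$ and introduce the random walks
$$
Y_n^\vartheta=\sum_{t=1}^n\big[\vartheta\cdot\xi_t-\psi(\vartheta)+\mu\big].
$$
For $\vartheta=\theta/(1+a)$, direct calculation gives
$$
\frac{d\mathsf Q_0}{d\mathsf Q_\vartheta}\Big|_{\mathcal G_n}=e^{-Y_n^\vartheta+\mu n},\qquad
\frac{d\mathsf Q_\theta}{d\mathsf Q_\vartheta}\Big|_{\mathcal G_n}=e^{aY_n^\vartheta-\kappa_\theta(a)n}.\tag{3.5}
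$$

A second change of measure of this form is needed in Section 6, so we isolate the relevant properties. Let $a>0$, and let $Y_n$ be the partial sums of a fixed function of $\xi_t$. We call $(\vartheta,Y,a,\kappa)$ a *regular tilt for $(\theta,r)$* if, for a constant $\varepsilon_0>0$:

- **H1.** $d\mathsf Q_\theta/d\mathsf Q_\vartheta=e^{aY_n-\kappa n}$ on $\mathcal G_n$.
- **H2.** $m:=\mathsf E_\vartheta Y_1\ge\mu$, $\ \mu a\le\kappa\le Ca$, and $r/\kappa=L/m$.
- **H3.** $\mathsf E_\vartheta e^{\varepsilon_0|Y_1|}\le C$ and $\mathsf E_\vartheta e^{a'Y_1}\le e^{Ca'}$, where $a'=a+\varepsilon_0(1+a)$.

These conditions imply $m\le C$ and $a\asymp r/L$.

The choice $a=a_{\theta,r}$, $\vartheta=\vartheta_{\theta,r}$, $Y=Y^\vartheta$, $\kappa=\kappa_\theta(a)$ is a regular tilt for every $r\ge1$. Indeed, H1 is (3.5), and H2 follows from $m=\kappa_\theta'(a)$. The first part of H3 follows from **C** for small $\varepsilon_0$. For the second part, $(1+a')\vartheta=(1+\varepsilon_0)\theta$ and $a'\ge\varepsilon_0$, so
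$$
\log\mathsf E_\vartheta e^{a'Y_1}=\psi((1+\varepsilon_0)\theta)-(1+a')\psi(\vartheta)+a'\mu\le Ca'.
$$
We call this choice the *canonical tilt*.

## 4. Asymptotic lower bounds for moments of the detection delay

The following lemma, proved in the Appendix, bounds a moment of the delay in terms of the expected position of the random walk at stopping.

**Lemma 4.1.** *Let $(\vartheta,Y,a,\kappa)$ be a regular tilt for $(\theta,r)$, and suppose that*
$$
\mathsf Q_\vartheta(D<\infty,\ Y_D<L-x)\le Ce^{-x/2}\qquad\text{for all }x\ge0.\tag{4.1}
$$
*For $0\le y\le\sqrt L$, put $\tau=\inf\{n\ge1:Y_n\ge L+y\}$ and $D'=D\wedge\tau$. Then*
$$
\mathsf E_\vartheta Y_{D'}\ge L-C,\qquad\mathsf Q_\vartheta\big(D'\le L/(2m)\big)\le Ce^{-cL},\tag{4.2}
$$
*and*
$$
\log\mathsf E_\theta D^r\ge r\log\frac r{e\kappa}+a\,\mathsf E_\vartheta Y_{D'}-Ca.\tag{4.3}
$$

The next theorem is the main lower bound. It shows that problems with distinguishable tilted parameters must share the false alarm budget. The parameters $\theta_j$ are allowed to coincide.

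**Theorem 4.1.** *Assume **C** and **CP**. Let $(\theta_j,r_j)\in\Theta\times[1,\infty)$, $j=1,\dots,M$, have tilted parameters at mutual distances at least $\frac12L^{-1/2}$. Then for every $T\in\mathbb C(\alpha)$ there is an index $j$ such that*
$$
\log\mathcal R^{r_j}_{\theta_j}(T)\ge F^{r_j}_{\theta_j}(L)+a_{\theta_j,r_j}(\log M-C).
$$
*The constant $C$ does not depend on $M$ or on the chosen pairs.*

*Proof.* Write $(\vartheta_j,Y^j,a_j,\kappa_j)$ for the canonical tilts, and $\mathsf Q_j,\mathsf E_j$ for $\mathsf Q_{\vartheta_j},\mathsf E_{\vartheta_j}$. The points $\vartheta_j$ lie in a bounded set, so $M\le CL^{d/2}$ and $\log M\le\sqrt L$.

By (3.5), every nonnegative $\mathcal G_D$-measurable $Z$ satisfies
$$
\mathsf E_j\big[Ze^{-Y_D^j-\mu\nu};D<\infty\big]=\mathsf E_0\big[Ze^{-\mu(\nu+D)};D<\infty\big].\tag{4.4}
$$
Take $Z=1$. By (3.4) and Markov's inequality,
$$
\mathsf Q_j(D<\infty,\ Y^j_D<L-x)\le\mathsf Q_j(\mu\nu>x/2)+2\alpha e^{L-x/2}\le Ce^{-x/2}.
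$$
Thus Lemma 4.1 applies with $y=\log M$. Denote its stopping times by $\tau_j$ and $D_j=D\wedge\tau_j$.

We now estimate the parameter from an initial segment of the post-change data. Put
$$
n_1=\Big\lfloor\frac L{2(\mu+\max_\Theta I_\theta)}\Big\rfloor,\qquad
\bar\xi_n=\frac1n\sum_{t=1}^n\xi_t,\qquad
\zeta_j=\sqrt L\,\big|\bar\xi_{D\wedge n_1}-\nabla\psi(\vartheta_j)\big|.
$$
Each $\zeta_j$ is $\mathcal G_D$-measurable. By strong convexity of $\psi$, the points $\sqrt L\,\nabla\psi(\vartheta_j)$ are at mutual distances at least $c$. A ball of radius $x$ contains at most $C(1+x)^d$ of them. Hence, on every sample path,
$$
\sum_{j=1}^Me^{-\zeta_j}\le C.\tag{4.5}
$$
Next, $\mathsf E_j|\bar\xi_n-\nabla\psi(\vartheta_j)|^2\le C/n$, and (4.2) gives $\mathsf Q_j(D<n_1)\le Ce^{-cL}$. By the Cauchy–Schwarz inequality,
$$
\mathsf E_j\zeta_j\le C\sqrt{L/n_1}+C\sqrt L\sum_{n<n_1}\mathsf Q_j(D=n)^{1/2}\le C.\tag{4.6}
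$$

On $\{D>\tau_j\}$ we have $e^{-Y^j_{D_j}}\le\alpha/M$. On the complementary event $D_j=D$, and we use (4.4) with $Z=e^{-\zeta_j}$. Together with (4.5) and (3.4), this gives
$$
\sum_{j=1}^M\mathsf E_j\exp\{-\zeta_j-Y^j_{D_j}-\mu\nu\}
\le\alpha+\mathsf E_0\Big[e^{-\mu(\nu+D)}\sum_{j=1}^Me^{-\zeta_j}\Big]\le C\alpha.
$$
Some term on the left is at most $C\alpha/M$. For that $j$, Jensen's inequality, (4.6) and (3.4) yield
$$
\mathsf E_jY^j_{D_j}\ge L+\log M-C-\mathsf E_j\zeta_j-\mu\mathsf E_j\nu\ge L+\log M-C.
$$
Substitute this in (4.3) and use (3.1). ∎

## 5. Optimality of mixtures over weakened changes

### 5.1. Operating characteristics and the minimal risk

The upper bounds rest on the following lemma, which is also proved in the Appendix.

**Lemma 5.1.** *Let $(\vartheta,Y,a,\kappa)$ be a regular tilt for $(\theta,r)$. For $b>0$ and $0\le\beta\le C/L$, the time $\tau=\inf\{n\ge1:Y_n-\beta n\ge b\}$ satisfies*
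$$
\log\mathsf E_\theta\tau^r\le r\log\frac r{e\kappa}+a(b+C).
$$

**Proposition 5.1.** *Assume **C** and **CP**, and let $\theta\in\Theta$, $r\ge1$. Suppose that $W\ge\omega W_0$, where $\omega\in(0,1]$ and $W_0$ is a probability measure with mean $\vartheta_{\theta,r}$, supported within distance $L^{-1/2}$ of that point. Then $T^W_{1/\alpha}\in\mathbb C(\alpha)$ and*
$$
\log\mathcal R^r_\theta(T^W_{1/\alpha})\le F^r_\theta(L)+a_{\theta,r}\big(|\log\omega|+C\big).
$$

*Proof.* Membership in $\mathbb C(\alpha)$ follows from (2.1). Put $\vartheta=\vartheta_{\theta,r}$ and keep only the term $k=\nu$ in $S_W(\nu+n)$. Jensen's inequality and Taylor's formula give
$$
S_W(\nu+n)\ge\rho\omega\int e^{Y_n^v}dW_0(v)
\ge\rho\omega\exp\Big\{Y_n^\vartheta-n\int[\psi(v)-\psi(\vartheta)]\,dW_0(v)\Big\}
\ge\rho\omega\,e^{Y_n^\vartheta-Cn/L}.
$$
Hence $D\le\tau$, where $\tau$ is the time in Lemma 5.1 for the canonical tilt, with $\beta=C/L$ and $b=L+|\log(\rho\omega)|$. ∎

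**Theorem 5.1.** *Under **C** and **CP**, uniformly in $\theta\in\Theta$ and $1\le r<\infty$,*
$$
\log V^r_\theta(\alpha)=F^r_\theta(L)+O(r/L).
$$
*The Shiryaev rule tuned to $\vartheta_{\theta,r}$, with threshold $1/\alpha$, attains this approximation.*

*Proof.* Apply Theorem 4.1 with $M=1$, and Proposition 5.1 with $W=W_0$ the unit mass at $\vartheta_{\theta,r}$. Then use (3.2). ∎

### 5.2. The false alarm price

Define the set of weakened changes
$$
\Theta_u=\{\theta/(1+a):\ \theta\in\Theta,\ 0\le a\le u\},\qquad\Theta_\infty=\bigcup_{u>0}\Theta_u.
$$
Let $M_L(u)$ be the largest number of points of $\Theta_u$ at mutual distances at least $L^{-1/2}$. For every positive integer $n$, the inequality $(1+u)^n\ge1+nu$ shows that the sets $(1+u)^{-i}\Theta_u$, $0\le i<n$, cover $\Theta_{nu}$. Thus
$$
M_L(nu)\le nM_L(u),\qquad M_L(u)\le CL^{d/2}.\tag{5.1}
$$

Given $R$, choose $M_L(R/L)$ such points in $\Theta_{R/L}$. Let $W_R$ be the average of the uniform distributions on the balls of radius $2L^{-1/2}$ around them, and put $T^*_R=T^{W_R}_{1/\alpha}$.

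If $r\le R$, then $\vartheta_{\theta,r}\in\Theta_{R/L}$ by (3.2). By maximality, this point is within $L^{-1/2}$ of a chosen point. So Proposition 5.1 applies with $W_0$ uniform on the ball of radius $L^{-1/2}$ around $\vartheta_{\theta,r}$ and with $\omega=2^{-d}/M_L(R/L)$. It gives
$$
\log\mathcal R^r_\theta(T^*_R)\le F^r_\theta(L)+a_{\theta,r}\big(\log M_L(R/L)+C\big),\qquad\theta\in\Theta,\ 1\le r\le R.\tag{5.2}
$$

**Theorem 5.2.** *Under **C** and **CP**, uniformly in $1\le R\le\infty$,*
$$
\Psi_\alpha(R)\asymp M_L(R/L),
$$
*and $T_R^*$ attains the upper bound. In particular, if $\Theta$ is finite, then*
$$
\Psi_\alpha(R)\asymp1+\frac{\min(R,L)}{\sqrt L}.\tag{5.3}
$$

*Proof.* Let $x=\log M_L(R/L)+C_1$, where $C_1$ is a constant to be chosen. For small $\alpha$ we have $x\le\sqrt L$. Theorem 5.1 at level $\alpha e^{-x}$, with (3.2) and (3.3), gives
$$
\log V^r_\theta(\alpha e^{-x})\ge F^r_\theta(L)+a_{\theta,r}(x-C),
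$$
where $C$ does not depend on $C_1$. For large $C_1$ the right side exceeds that of (5.2). This proves the upper bound.

For the lower bound, take $c$ from (3.2). As $r$ runs over $[1,R]$, the number $a_{\theta,r}$ moves continuously from at most $1/L$ to at least $cR/L$. (It tends to infinity if $R=\infty$.) Hence every point of $\Theta_{cR/L}$ is within $C/L$ of some $\vartheta_{\theta,r}$ with $1\le r\le R$. We can therefore choose $M=M_L(cR/L)$ pairs with $r_j\le R$ that satisfy the hypothesis of Theorem 4.1. By (5.1), $M$ is at least a constant multiple of $M_L(R/L)$.

Suppose that $T\in\mathbb C(\alpha)$ satisfies $\mathcal R^r_\theta(T)\le V^r_\theta(\alpha/z)$ for all these pairs. Theorem 5.1 and (3.3) give
$$
\log\mathcal R^r_\theta(T)\le F^r_\theta(L)+a_{\theta,r}(\log z+C)
$$
for each of them. Comparison with Theorem 4.1 yields $\log z\ge\log M-C$.

If $\Theta$ is finite, then $\Theta_u$ is a finite union of segments of lengths $|\theta|u/(1+u)$. This gives (5.3). ∎

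For finite $\Theta$, the price is thus bounded exactly when $R=O(\sqrt L)$. Matching all moments costs a factor of order $\sqrt{|\log\alpha|}$.

### 5.3. The range of simultaneous optimality

The set $\Theta_1=\{s\theta:\theta\in\Theta,\ \frac12\le s\le1\}$ has box dimension $d_*$ if $\log M_L(1)\sim\frac{d_*}2\log L$ as $L\to\infty$. For finite $\Theta$ we have $d_*=1$.

**Theorem 5.3.** *Assume **C** and **CP**, and let $\alpha\to0$.*

**(i)** *$\Gamma_\alpha(R)\to1$ if and only if $R=o(L/\log L)$.*

**(ii)** *If $R\sim\gamma L/\log L$ with $0<\gamma<\infty$, and $\Theta_1$ has box dimension $d_*$, then*
$$
\Gamma_\alpha(R)\to e^{\gamma d_*/2}.
$$

*The rule $T^*_R$ attains both limits.*

*Proof.* Put $u=R/L$. By (5.2), (3.2) and Theorem 5.1, the rule $T_R^*$ gives
$$
0\le\log\Gamma_\alpha(R)\le u\big(\log M_L(u)+C\big).
$$
With (5.1), this proves sufficiency in (i). Since $M_L(u)\le M_L(1)$ for $u\le1$, it also proves the upper bound in (ii).

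Now let $u\sim\gamma/\log L$ and fix $\varepsilon\in(0,1/4)$. By (3.2), for small $\alpha$ and every $\theta\in\Theta$, each $a\in[(1-2\varepsilon)u,(1-\varepsilon)u]$ equals $a_{\theta,r}$ for some $r\in[1,R]$. The corresponding tilted parameters form the set
$$
\frac1{1+(1-2\varepsilon)u}\,\Theta_{u'},\qquad u'=\frac{\varepsilon u}{1+(1-2\varepsilon)u}.
$$
It contains $M_L(u')$ points at mutual distances at least $\frac12L^{-1/2}$. Theorems 4.1 and 5.1 give
$$
\log\Gamma_\alpha(R)\ge(1-2\varepsilon)u\log M_L(u')-Cu.
$$
By (5.1), $\log M_L(u')\ge\log M_L(1)-\log\lceil1/u'\rceil$, and the last term is $o(\log L)$. Letting $\alpha\to0$ and then $\varepsilon\to0$ proves (ii).

Since $\Theta_1$ always contains a segment, $M_L(1)\ge c\sqrt L$. The same argument therefore gives $\liminf\Gamma_\alpha(R)\ge e^{\gamma/2}$ without any assumption on the dimension. If $R$ is not $o(L/\log L)$, then $R\ge\gamma L/\log L$ along a subsequence, for some $\gamma>0$. Necessity in (i) follows because $\Gamma_\alpha$ is nondecreasing in $R$. ∎

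## 6. The mixture rule with known post-change parameters

Let $\Theta$ be finite, as it is when only the affected subset is unknown. Let $T_A^{\mathbf p}$ be the rule whose mixing measure gives fixed positive weights $p_\theta$ to the points of $\Theta$. This is the mixture Shiryaev rule of [14, Section 7]. Put
$$
\sigma_\theta^2=\theta^\top\nabla^2\psi(\theta)\,\theta>0,
$$
the post-change variance of the log-likelihood ratio of one observation. Constants in this section may also depend on the weights and on the bound for $|\log A-L|$ below.

**Theorem 6.1.** *Assume **C** and **CP**, and let $\Theta$ be finite. Then $\mathsf{PFA}(T_A^{\mathbf p})\asymp1/A$ for $A\ge1$. Moreover, there is $\delta>0$ such that, whenever $T_A^{\mathbf p}\in\mathbb C(\alpha)$ and $\log A=L+O(1)$,*
$$
\log\frac{\mathcal R^r_\theta(T_A^{\mathbf p})}{V^r_\theta(\alpha)}
=\frac{\sigma_\theta^2}{2(I_\theta+\mu)}\,\frac{r^3}{L^2}+O\Big(\frac rL+\frac{r^4}{L^3}\Big)\tag{6.1}
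$$
*uniformly in $\theta\in\Theta$ and $1\le r\le\delta L$. Consequently, this rule is asymptotically optimal simultaneously up to order $R$ if and only if $R=o(L^{2/3})$. For $r\sim\gamma L^{2/3}$, its risk ratio tends to*
$$
\exp\Big\{\frac{\gamma^3\sigma_\theta^2}{2(I_\theta+\mu)}\Big\}.
$$

By the first assertion, the theorem covers exact calibration of the threshold as well as the usual choice $A=(1-\alpha)/\alpha$.

*Proof.* Fix $\theta\in\Theta$, put $Y=Y^\theta$, and write $S$ for the detection statistic. Since $S(\nu+n)\ge\rho p_\theta e^{Y_n}$,
$$
D\le\tau_b:=\inf\{n\ge1:Y_n\ge b\},\qquad b=\log\frac A{\rho p_\theta}.\tag{6.2}
$$

*The false alarm probability.* For this step take $\nu=0$. Then $Y_D\le Y_{\tau_b}$. Lorden's inequality [7] states that $\mathsf E_\theta Y_{\tau_b}-b\le\mathsf E_\theta(Y_1^+)^2/\mathsf E_\theta Y_1$. A change of measure and Jensen's inequality therefore give
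$$
\mathsf{PFA}(T_A^{\mathbf p})=\mathsf E_\theta e^{-Y_D}\ge e^{-\mathsf E_\theta Y_{\tau_b}}\ge c/A.
$$
The reverse inequality follows from (2.1).

*A second tilt.* Return to the general $w$ and define
$$
\eta(s)=s\mu+(1-s)\psi(\theta)-\psi((1-s)\theta).
$$
For $\vartheta=(1-s)\theta$ we have
$$
\frac{d\mathsf Q_\theta}{d\mathsf Q_\vartheta}\Big|_{\mathcal G_n}=e^{sY_n-\eta(s)n},\qquad\mathsf E_\vartheta Y_1=\eta'(s).
$$
The function $\eta$ is concave, with $\eta(0)=0$, $\eta'(0)=I_\theta+\mu$ and $\eta''(0)=-\sigma_\theta^2$. Take $\delta$ so small that $\eta'\ge\mu$ on $[0,\delta]$.

For $u=r/L\le\delta$, the argument of Section 3.2 shows that $\eta(s)/\eta'(s)=u$ has a root $s\in(0,u]$, with $s=u+O(u^2)$. Then $(\vartheta,Y,s,\eta(s))$ is a regular tilt. Here H3 holds because $\vartheta+a'\theta=(1+\varepsilon_0(1+s))\theta\in\Xi$ for small $\varepsilon_0$. This root $s$ attains the minimum in
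$$
G=\min_{0<t\le\delta}\Big\{tL+r\log\frac r{e\,\eta(t)}\Big\}.
$$
We claim that
$$
\log\mathcal R^r_\theta(T_A^{\mathbf p})=G+O(r/L).\tag{6.3}
$$
The upper bound follows from (6.2) and Lemma 5.1. The lower bound follows from Lemma 4.1 with $y=0$, once (4.1) is verified.

*Verification of (4.1).* For $v\in\Theta$, put $\Delta^v=Y^v-Y$. Splitting the sum that defines $S(\nu+n)$ at $k=\nu$ gives
$$
S(\nu+n)\le(1+S(\nu))\sum_{v\in\Theta}\sum_{j=0}^{n-1}e^{Y^v_n-Y^v_j}\le Ue^{Y_n},
$$
where
$$
U=(1+S(\nu))\sum_{v\in\Theta}\sum_{j\ge0}e^{-Y_j}\sup_{n\ge j}e^{\Delta_n^v-\Delta_j^v}.
$$
Distinct densities have Hellinger affinity less than one. Hence $\mathsf E_\theta e^{-Y_1/2}<1$, and $\mathsf E_\theta e^{\Delta_1^v/2}<1$ for $v\ne\theta$. By continuity, after decreasing $\delta$, the same expectations under $\mathsf Q_\vartheta$ are at most a constant $q<1$.

Also, $\mathsf E_\infty S(k)\le e^{\mu k}$, so
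$$
\mathsf E_\vartheta S(\nu)^{1/2}\le2\sum_kw_ke^{\mu k/2}\le C.
$$
The supremum in $U$ equals one for $v=\theta$. For other $v$, bound it by the sum over $n$. Subadditivity of the square root and independence now give
$$
\mathsf E_\vartheta U^{1/2}\le C|\Theta|(1-q)^{-2}.
$$
On $\{D<\infty\}$ we have $Ue^{Y_D}\ge A\ge ce^L$. Markov's inequality gives (4.1), which proves (6.3).

*Comparison with the optimum.* The definitions imply $\kappa_\theta(t)=(1+t)\,\eta(t/(1+t))$. Expanding at zero,
$$
\kappa_\theta(t)=\eta(t)+\tfrac12\sigma_\theta^2t^3+O(t^4),\qquad
\log\frac{\kappa_\theta(t)}{\eta(t)}=\frac{\sigma_\theta^2\,t^2}{2(I_\theta+\mu)}+O(t^3).
$$
Both minimizers, $s$ and $a=a_{\theta,r}$, lie in $(0,\delta]$ and equal $u+O(u^2)$. Evaluating each objective at the minimizer of the other gives
$$
r\log\frac{\kappa_\theta(s)}{\eta(s)}\le G-F^r_\theta(L)\le r\log\frac{\kappa_\theta(a)}{\eta(a)}.
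$$
Together with (6.3) and Theorem 5.1, this proves (6.1).

The remaining assertions follow from (6.1). For the necessity of $R=o(L^{2/3})$, apply it with $r=\min(R,L^{2/3})$. ∎

## 7. Examples

We consider the multichannel Gaussian example of [14, Section 9.1] with constant signals and white noise. The variables $X_i(n)$ are independent with unit variance, and their means change from $0$ to $\theta_i$. The affected subset $\mathcal B=\{i:\theta_i\ne0\}$ may be any set with $1\le|\mathcal B|\le K$. Here
$$
I_\theta=\frac{|\theta|^2}2,\qquad\sigma_\theta^2=2I_\theta,\qquad\kappa_\theta(a)=a\mu+\frac{aI_\theta}{1+a}.
$$

### 7.1. Known amplitudes

If each affected stream has a known positive amplitude, then $\Theta$ is finite. At $r\sim\gamma L^{2/3}$, the risk ratio of $T_A^{\mathbf p}$ tends to $\exp\{\gamma^3I_\theta/(I_\theta+\mu)\}$.

The rule $T_R^*$ remains asymptotically optimal for all $R=o(L/\log L)$. At $R\sim\gamma L/\log L$, the best simultaneous ratio over all rules tends to $e^{\gamma/2}$. This limit does not depend on $N$, $K$, $\rho$ or the amplitudes.

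### 7.2. Unknown amplitudes

Let each nonzero amplitude range over a nondegenerate compact interval in $(0,\infty)$. Then $M_L(u)\asymp L^{K/2}$ for every $u$. So $\Psi_\alpha(R)\asymp L^{K/2}$ for every $R$, and the limit in Theorem 5.3(ii) is $e^{\gamma K/2}$.

Consider the double-mixture rule of [14] with positive weights on the subsets and a positive continuous mixing density on $(0,\infty)$ for each amplitude. For $r\le L$, the tilted parameter stays in a compact subset of $(0,\infty)^{\mathcal B}$. Apply Proposition 5.1 with $W_0$ uniform on a $|\mathcal B|$-dimensional ball and $\omega\asymp L^{-|\mathcal B|/2}$. With Theorem 5.1 this gives
$$
\log\frac{\mathcal R^r_\theta(T^W_{1/\alpha})}{V^r_\theta(\alpha)}\le\frac rL\Big(\frac{|\mathcal B|}2\log L+C\Big),\qquad1\le r\le L.\tag{7.1}
$$
The optimality of this rule therefore extends from fixed orders to all orders $o(L/\log L)$. It also attains the limit $e^{\gamma K/2}$ on the critical scale, where no rule does better.

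Comparing (7.1) with (6.1) shows that it can pay to ignore known amplitudes. If $L^{2/3}\ll r\ll L/\log L$, the rule that uses the true amplitudes has a risk ratio tending to infinity. The rule that treats them as unknown has a ratio tending to one.

## 8. Discussion and remarks

**1.** The results can be expressed in units of time. Since $\mu a\le\kappa_\theta(a)\le(I_\theta+\mu)a$, formula (3.1) gives
$$
\frac L{I_\theta+\mu}\le e^{F^r_\theta(L)/r}\le\frac L\mu.
$$
Theorem 5.1 therefore determines the optimal $r$th root mean delay, $V^r_\theta(\alpha)^{1/r}$, up to an additive constant, uniformly in $r\ge1$. By (5.2), the single rule $T^*_\infty$ is within $O(\log L)$ of this value for all $r$ and $\theta$. By Theorem 5.3, the order $\log L$ cannot be improved.

**2.** Matching the entire distribution of the delay costs more than matching all its moments. Let $\Theta=\{\theta\}$, and ask for $T\in\mathbb C(\alpha)$ that is stochastically smaller under $\mathsf P_{0,\theta}$ than every rule in $\mathbb C(\alpha/z)$. The least such $z$ has order $L$, whereas (5.3) gives $\sqrt L$ for all moments.

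To see this, let $T_n$ stop at time $n$ if the most powerful test of level $\min\{1,\alpha e^{\mu n}/z\}$ based on $n$ observations rejects $g$, and never stop otherwise. Then $T_n\in\mathbb C(\alpha/z)$, and by the Neyman–Pearson lemma [6] it maximizes $\mathsf P_{0,\theta}(T\le n)$ over this class. A rule that matches it must have $\mathsf P_\infty(T\le n)\ge\alpha e^{\mu n}/z$ for $1\le n\le L/\mu$. Summing against $\pi_n$ gives $z\ge\rho\lfloor L/\mu\rfloor$.

Conversely, $\min_nT_n$ matches every $T_n$. Its false alarm probability is at most $(\alpha/z)\lceil(L+\log z)/\mu\rceil$, which is at most $\alpha$ when $z$ is a large multiple of $L$.

**3.** The Gaussian models of Section 7 satisfy the assumptions of [14] for every fixed order. Hence no theorem under those assumptions can guarantee simultaneous optimality beyond $R=o(L/\log L)$ for any rule, or beyond $R=o(L^{2/3})$ for the known-parameter mixture rule. Our upper bounds use independence in time and a fixed geometric prior. We do not claim them for general dependent observations, or for priors that are heavy-tailed or depend on $\alpha$.

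## Appendix: An auxiliary lemma and proofs

Throughout, $(\vartheta,Y,a,\kappa)$ is a regular tilt, $\mathsf Q=\mathsf Q_\vartheta$ and $\mathsf E=\mathsf E_\vartheta$. By H3,
$$
\mathsf Ee^{t(Y_1-m)}\le e^{Ct^2}\qquad\text{for }|t|\le\varepsilon_0/2.\tag{A.1}
$$

**Lemma A.1.** *Let $b>0$, $0\le\beta\le\mu/2$ and $Z_n=Y_n-\beta n$. Put $\tau=\inf\{n\ge1:Z_n\ge b\}$ and $\chi=Z_\tau-b$. Then $\mathsf E\chi^2\le C$ and $\mathsf Ee^{a\chi}\le e^{Ca}$.*

*Proof.* The drift of $Z$ is at least $\mu/2$, so $\mathsf E\tau<\infty$. By (A.1) and Chernoff's bound, $\mathsf Q(Z_n\le1)\le Ce^{-cn}$. Apply the strong Markov property at the first visit to an interval of length one. It shows that the expected number of visits of $Z$ to that interval is at most $\sum_{n\ge0}\mathsf Q(Z_n\le1)\le C$.

If $Z_{\tau-1}\in[b-j-1,b-j)$ and $\chi>x$, then the last increment of $Y$ exceeds $x+j$. By H3 and $a'\ge\varepsilon_0$,
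$$
\mathsf Q(\chi>x)\le C\sum_{j\ge0}\mathsf Q(Y_1>x+j)\le C\sum_{j\ge0}e^{Ca'-a'(x+j)}\le e^{-a'(x-C)}.
$$
So $\chi$ is stochastically bounded by a constant plus an exponential variable of rate $a'$. Both assertions follow, because $a'/(a'-a)\le1+a/\varepsilon_0$. ∎

*Proof of Lemma 4.1.* If $Y_{D'}<L$, then $D'=D$. Hence (4.1) holds with $D'$ in place of $D$, and integrating it gives $\mathsf EY_{D'}\ge L-C$. Also $Y_{D'}\le Y_\tau$, so $Y_{D'}$ is integrable.

Put $n_0=L/m=r/\kappa\asymp L$, and let $0\le x\le n_0$. If $D'\le n_0-x$ and $Y_{D'}\ge L-mx/2$, then $Y_{D'}-mD'\ge mx/2$. Therefore
$$
\mathsf Q(D'\le n_0-x)\le Ce^{-mx/4}+\mathsf Q\Big(\max_{n\le n_0}(Y_n-mn)\ge\frac{mx}2\Big)\le Ce^{-cx^2/L}.\tag{A.2}
$$
The last step uses Doob's inequality and (A.1), with $t$ a small constant multiple of $x/L$. Taking $x=n_0/2$ completes the proof of (4.2).

By Lemma A.1 and $y\le\sqrt L$, we have $\mathsf E(Y_\tau-L)^2\le CL$. Wald's identities give $\mathsf E\tau\le CL$ and $\mathsf E(Y_\tau-m\tau)^2\le CL$. Hence $\mathsf E(\tau-n_0)^2\le CL$. Since $D'\le\tau$, this bound and (A.2) imply
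$$
\mathsf E(D'-n_0)^2\le CL.\tag{A.3}
$$

Let $h(x)=x-1-\log x$. Then $h(x)\le2(x-1)^2$ for $x\ge1/2$, and $h(x)\le\log n_0$ for $1/n_0\le x<1/2$. By (A.2) and (A.3),
$$
\mathsf Eh(D'/n_0)\le CL/n_0^2+Ce^{-cL}\log n_0\le C/L.
$$

Since $D\ge D'$ and $D'$ is $\mathsf Q$-a.s. finite, H1 gives
$$
\mathsf E_\theta D^r\ge\mathsf E\exp\{r\log D'-\kappa D'+aY_{D'}\}.
$$
As $\kappa=r/n_0$, we have
$$
r\log D'-\kappa D'=r\log\frac r{e\kappa}-r\,h(D'/n_0).
$$
Jensen's inequality and $r/L\le Ca$ now give (4.3). ∎

*Proof of Lemma 5.1.* For small $\alpha$ we have $\beta\le\mu/2$. By H2,
$$
\bar\kappa:=\kappa-a\beta\ge\kappa(1-C/L)>0.
$$
By H1, $\mathsf Q_\theta(\tau>n)\le e^{ab-\bar\kappa n}$, so $\tau$ is $\mathsf Q_\theta$-a.s. finite. Changing measure at $\tau$ and using $x^re^{-\bar\kappa x}\le(r/(e\bar\kappa))^r$, we obtain
$$
\mathsf E_\theta\tau^r=\mathsf E\big[\tau^re^{-\bar\kappa\tau}e^{a(b+\chi)}\big]\le\Big(\frac r{e\bar\kappa}\Big)^re^{ab}\,\mathsf Ee^{a\chi}.
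$$
It remains to apply Lemma A.1 and the bound $r\log(\kappa/\bar\kappa)\le Cr/L\le Ca$. ∎

## References

[1] Arıkan, E. (1996). An inequality on guessing and its application to sequential decoding. *IEEE Trans. Inform. Theory* **42** 99–105.

[2] Beibel, M. (2000). A note on sequential detection with exponential penalty for the delay. *Ann. Statist.* **28** 1696–1701.

[3] Campbell, L. L. (1965). A coding theorem and Rényi's entropy. *Information and Control* **8** 423–429.

[4] Fellouris, G. and Sokolov, G. (2016). Second-order asymptotic optimality in multisensor sequential change detection. *IEEE Trans. Inform. Theory* **62** 3662–3675.

[5] Huang, Y.-H. and Veeravalli, V. V. (2024). High probability latency quickest change detection over a finite horizon. arXiv:2408.05817.

[6] Lehmann, E. L. and Romano, J. P. (2005). *Testing Statistical Hypotheses*, 3rd ed. Springer, New York.

[7] Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* **41** 520–527.

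[8] Pollak, M. (1978). Optimality and almost optimality of mixture stopping rules. *Ann. Statist.* **6** 910–916.

[9] Poor, H. V. (1998). Quickest detection with exponential penalty for delay. *Ann. Statist.* **26** 2179–2205.

[10] Rissanen, J. (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* **30** 629–636.

[11] Shiryaev, A. N. (1963). On optimum methods in quickest detection problems. *Theory Probab. Appl.* **8** 22–46.

[12] Siegmund, D. O. and Yakir, B. (2008). Minimax optimality of the Shiryayev–Roberts change-point detection rule. *J. Statist. Plann. Inference* **138** 2815–2825.

[13] Tartakovsky, A. G. (2017). On asymptotic optimality in sequential changepoint detection: Non-iid case. *IEEE Trans. Inform. Theory* **63** 3433–3450.

[14] Tartakovsky, A. G. (2018). Asymptotically optimal quickest change detection in multistream data—Part 1: General stochastic models. arXiv:1807.08971.

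[15] Tartakovsky, A. G. and Spivak, V. (2023). Quickest changepoint detection in general multistream stochastic models: Recent results, applications and future challenges. arXiv:2305.07834.

[16] Tartakovsky, A. G. and Veeravalli, V. V. (2005). General asymptotic Bayesian theory of quickest change detection. *Theory Probab. Appl.* **49** 458–497.
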